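# Optimal finite-sample parameter estimation for quantum Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the best possible estimation of a Hamiltonian parameter from any given number of thermal-state copies can be approximated in polynomial time on a quantum computer. We assume that the family has a fixed number of parameters, that the Hamiltonian terms are block-encoded, and that thermal states can be sampled at known parameter values. Under these assumptions, we construct a measurement whose worst-case mean-square error for one parameter is within a factor $1+\varepsilon$ of the minimum over all collective measurements. For all parameters jointly, the factor is $2+\varepsilon$. The cost is exponential in the number of parameters, and we prove that this is unavoidable in the black-box model. Our main tool is an algorithm for the polar decomposition of $S_1e^{K}S_2$, with $K$ Hermitian and $S_1,S_2$ well conditioned. Its cost is polynomial in the normalization of $K$, although the condition number of the product can be exponential. The same tool implements Petz recovery maps of thermal states, with state-weighted error, for channels of polynomial Kraus rank. Given the sampler, it also estimates the fidelity of two thermal states and implements the Uhlmann transformation between their canonical purifications.

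## I. Introduction

### A. Background

A quantum Boltzmann machine is a family of $n$-qubit thermal states

$$
\rho(\theta):=\frac{e^{-G(\theta)}}{Z(\theta)},\qquad G(\theta):=G_0+\sum_{j=1}^J\theta_jG_j,\qquad \theta\in[-1,1]^J, \tag{1}
$$

where $Z(\theta):=\operatorname{Tr}[e^{-G(\theta)}]$. Patel and Wilde [1] expressed the Fisher–Bures information matrix and the symmetric logarithmic derivatives of this family in a form accessible to a quantum computer. They obtained a Cramér–Rao bound for $\theta$ (see also [2, 3]) and sketched a measurement attaining it for a single parameter. That measurement depends on the unknown parameter, and its optimality is asymptotic in the number of copies. They left open both its complexity and the finite-sample problem.

For a given number $N$ of copies, the natural benchmark is the minimax risk

$$
\mathcal R_N:=\inf_{\mathcal M}\ \sup_{\theta\in[-1,1]^J}\mathbb E_\theta\big[(\hat\theta_1-\theta_1)^2\big]. \tag{2}
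$$

The infimum is over all measurements on $\rho(\theta)^{\otimes N}$, biased or not, and the other parameters are also unknown. Let $\mathcal R_N^{\rm tot}$ denote the same quantity for the loss $\|\hat\theta-\theta\|_2^2$.

Optimal finite-sample measurements are understood mathematically. Personick found the Bayes-optimal measurement for quadratic loss [4], and other criteria lead to convex programs [5, 6]. These descriptions involve matrices of dimension $2^{nN}$. Hamiltonian learning algorithms [7, 8] are efficient even for many parameters, but they require locality. Their guarantees also refer to the worst Hamiltonian in a class, rather than to the optimum (2) for a given family.

The obstacle is that an optimal measurement is a nonlinear function of a *mixture* of thermal states. Such a mixture has exponentially small eigenvalues and no evident Hamiltonian. General quantum algorithms for related operations have costs polynomial in a rank, a dimension, or an inverse eigenvalue. This applies to Petz maps and pretty good measurements [9], Uhlmann transformations [10], modular flow [11], and measurement optimization [12]. For thermal states these quantities are exponential in $n$.

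### B. Main result

Suppose that the $G_j$ are block-encoded with normalization $B$ and that, as in [1], we can sample $\rho(\theta)$ at values of $\theta$ of our choosing. Theorem 3 constructs a measurement on exactly $N$ copies of the unknown state with

$$
\sup_\theta\ \mathbb E_\theta\big[(\hat\theta_1-\theta_1)^2\big]\le(1+\varepsilon)\,\mathcal R_N ,
$$

at cost $(JBN/\varepsilon)^{O(J)}\operatorname{poly}(n)$. The algorithm also computes $\mathcal R_N$ to relative error $\varepsilon$, and a variant attains $(2+\varepsilon)\mathcal R_N^{\rm tot}$.

Thus, for a fixed number of parameters, the finite-sample limit can be both evaluated and approached in polynomial time. We need no locality, no lower bound on the Fisher information, and no initial guess for $\theta$. Theorem 4 shows that the exponent must be linear in $J$ in the black-box model, even for a constant-factor approximation.

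The technical core is Theorem 1, which computes the polar decomposition of $S_1e^KS_2$ in logarithmic form. Keeping exponentially different scales in one factor, between well-conditioned factors, is a classical idea. It appears in high-relative-accuracy linear algebra [13] and in determinant quantum Monte Carlo [14]. We realize it for block-encoded operators of exponential dimension.

### C. Further applications

#### 1. Recovery maps and hidden qubits

Let $\sigma$ be a thermal state with a block-encoded Hamiltonian, and let $\mathcal N$ be a channel given by a circuit with a polynomial-dimensional environment. Theorem 5 constructs a Hamiltonian whose thermal state approximates $\mathcal N(\sigma)$, together with fixed ancillas. It also implements the Petz recovery map. The cost is polynomial, and no samples are needed.

The error is weighted by $\mathcal N(\sigma)$, which is a weaker guarantee than the diamond-norm one in [9]. In return, there is no polynomial dependence on inverse eigenvalues. Chen and Rouzé [15] constructed a different, quasi-local recovery map for erasures in thermal states of local Hamiltonians.

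As a consequence, our estimation result extends to machines with logarithmically many hidden qubits.

#### 2. Bures distance between thermal states

The algorithms of [1] estimate the Bures metric, which compares infinitesimally close states. Under the same access assumptions as in our main result, Theorem 6 estimates the fidelity of any two members of (1) to additive error. It also implements the Uhlmann transformation between their canonical purifications. Here the cost is polynomial in $J$ as well.

For general circuit-prepared states, fidelity estimation is QSZK-hard [16]. For local thermal states, an efficient test of whether two states are equal or far apart was given in [17].

### D. Paper organization

Section II reviews block-encodings and Bayesian estimation. Section III presents the polar decomposition theorem, and Section IV turns it into Bayes-optimal measurements. Section V treats minimax estimation and the lower bound. Section VI gives the further applications, and Section VII lists open questions. The main text explains the constructions, and the appendices contain the proofs.

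## II. Review of block-encodings and Bayesian estimation

For operators, $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ denote the operator, trace, and Hilbert–Schmidt norms. Trace distance is half the trace norm of the difference.

### A. Block-encodings

A circuit $W$ *encodes* $A$ with normalization $\alpha$ and error $\delta$ if $\|A-\alpha\langle0|W|0\rangle\|\le\delta$, where $|0\rangle$ is an ancilla state. *Cost* counts elementary gates, classical computation, and calls to the given encodings, including their controlled versions and inverses. Polynomial dependence on the number of qubits is always allowed.

We use the following standard facts [18], for $A$ encoded with normalization $\alpha\ge1$.

- **(B1)** Adjoints, products, direct sums, and linear combinations of encoded operators can be encoded, with the corresponding product, maximum, or weighted sum of normalizations.
- **(B2)** Let $A$ be Hermitian, and let $f$ be analytic and bounded by a constant on $|\operatorname{Im}z|\le1$. Then $f$ has a polynomial $\delta$-approximation of degree $O(\alpha\ln(\alpha/\delta))$ on $[-\alpha,\alpha]$. Hence $f(A)$ can be encoded with normalization $O(1)$ at cost $\operatorname{poly}(\alpha,\ln\delta^{-1})$.
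- **(B3)** If $\|A^{-1}\|\le\kappa$, then $A^{-1}$ can be encoded with normalization $O(\kappa)$ at cost $\operatorname{poly}(\alpha,\kappa,\ln\delta^{-1})$.
- **(B4)** If $\|A\|\le a$ with $a\ge1$, the normalization can be reduced to $2a$ at cost $\operatorname{poly}(\alpha,\ln\delta^{-1})$. If $A$ is unitary, it can be reduced to $1$, so that $A$ is implemented.
- **(B5)** For Hermitian $A$, the unitary $e^{itA}$ costs $\operatorname{poly}(\alpha,|t|,\ln\delta^{-1})$. Phase estimation measures $A$ with accuracy $\eta$ and failure probability $\eta$ at cost $\operatorname{poly}(\alpha,1/\eta)$.

These constructions are robust. Their output blocks depend only on their input blocks, and $\delta$-close contractions have $O(\sqrt\delta)$-close unitary dilations. An input error $\delta$ therefore changes the output block of a $Q$-call construction by $O(Q\sqrt\delta)$. We nest constructions only to constant depth, so these errors can be made negligible within the stated costs. We do not track them further.

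### B. Access to the thermal family

By *standard access* to (1) we mean the following two resources:

1. Encodings of $G_0,\dots,G_J$, each with normalization $B\ge2$.
2. A sampler that, given a classical value of $\theta$, returns a copy of $\rho(\theta)$ at unit cost.

The inverse temperature is absorbed into $B$. The first resource is an explicit circuit when each $G_j$ is a sum of polynomially many Pauli strings. In our estimation algorithms, the sampler is used only while designing the measurement, before the unknown state arrives.

### C. Bayesian estimation

Consider positive definite states $\omega_x$ with prior $\pi_x$ and real values $y_x$. Set

$$
\bar\omega:=\sum_x\pi_x\omega_x,\qquad \omega':=\sum_x\pi_xy_x\omega_x .
$$

Personick's observable [4] is the solution $O$ of $\frac12\{\bar\omega,O\}=\omega'$. In an eigenbasis of $\bar\omega$, with eigenvalues $\lambda_a$, it is

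$$
O_{ab}=\frac{2\,\omega'_{ab}}{\lambda_a+\lambda_b}. \tag{3}
$$

Measuring $O$ attains the minimum mean-square error for estimating $y_x$, which equals

$$
\sum_x\pi_xy_x^2-\operatorname{Tr}[\bar\omega O^2]. \tag{4}
$$

Indeed, the first and second moment operators of any measurement satisfy $M_2\ge M_1^2$, with equality for projective measurements. Its error $\operatorname{Tr}[\bar\omega M_2]-2\operatorname{Tr}[\omega'M_1]+\sum_x\pi_xy_x^2$ is therefore at least (4) plus $\operatorname{Tr}[\bar\omega(M_1-O)^2]$.

We also use the probability density $s(t):=\operatorname{sech}(\pi t)$, whose Fourier transform gives

$$
\int_{\mathbb R}dt\,s(t)\,(a/b)^{it}=\frac{2\sqrt{ab}}{a+b}\qquad(a,b>0). \tag{5}
$$

## III. Polar decomposition of thermal operators

Every invertible operator has a unique decomposition $X=e^{K'}U$, with $K'$ Hermitian and $U$ unitary.

**Theorem 1.** *Let $K$ be Hermitian and encoded with normalization $B\ge2$. Let $S_1,S_2$ be encoded with normalization $1$ and satisfy $\|S_i^{-1}\|\le\kappa$. Write*

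$$
S_1e^KS_2=e^{K'}U .
$$

*At cost $\operatorname{poly}(B,\kappa,\ln\delta^{-1})$, one can implement $U$ and encode $K'$ with normalization $O(B+\ln\kappa)$, both with operator-norm error $\delta$.*

The product can have condition number $\kappa^2e^{2B}$, so applying singular value transformation to it directly would take exponential time.

The proof treats one scale at a time. A Hermitian dilation of the product has the form $D=S\Lambda S^\dagger$, where $S$ is well conditioned and $\Lambda=\sigma_x\otimes e^K$. For every real $u$, the resolvent $(I+ie^{-u}\Lambda)^{-1}$ is built from bounded analytic functions of $K$. The resolvent $(I+ie^{-u}D)^{-1}$ follows from it by inverting operators whose condition numbers are bounded independently of $u$ and $K$. Integrating over $u$ gives $\ln(iD)$, which contains both $K'$ and $U$. See Appendix A for details.

Multiplying the product by a positive scalar only shifts $K'$. We use this freely below.

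## IV. Quantum algorithms for Bayesian estimation

**Theorem 2.** *Let $H_1,\dots,H_m$ be Hamiltonians encoded with normalization $B\ge2$, and let $\rho_x$ be their thermal states. Let $\pi$ be a prior, $y_x\in[-1,1]^d$, and $\eta\in(0,\frac12)$. Suppose that we know numbers $\ell_x$ such that, for some common $c$,*

$$
\big|\ell_x-\ln\operatorname{Tr}[e^{-H_x}]-c\big|\le\eta .
$$

*Let $\mathcal R(\pi)$ be the minimum of $\mathbb E\|\hat y-y_x\|_2^2$ over all measurements on $\rho_x$. There is a measurement of cost $\operatorname{poly}(m,d,B,1/\eta)$, with outputs in $[-1,1]^d$, whose Bayes risk is at most*

$$
\mathcal R(\pi)+O(\eta)\quad\text{if }d=1,\qquad\qquad 2\mathcal R(\pi)+O(d\eta)\quad\text{for general }d .
$$

The mixture $\sum_x\pi_x\rho_x$ is proportional to a compression of the thermal state $\bigoplus_x\pi_x\rho_x$. A compression is singular, so Theorem 1 does not apply to it. We instead design the measurement for a nearby ensemble, in which each $\rho_x$ carries a flag state. The flags are almost identical but linearly independent, which makes the compression invertible.

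We may assume that $m$ is a power of two, by repeating hypotheses and splitting their weights. We may also assume that $\pi_x\ge\eta/m$, by mixing in the uniform prior with weight $\eta$. Let $|+\rangle$ be the uniform superposition of the labels $x$, set $\varphi:=\eta/\sqrt m$, and define

$$
\begin{aligned}
K&:=\tfrac12\sum_x|x\rangle\langle x|\otimes(\ln\pi_x-\ell_x+\ell_1-H_x),\\
S&:=|+\rangle\langle+|+\varphi\,(I-|+\rangle\langle+|),\\
X&:=(S\otimes I)\,e^K=e^{K'}U .
\end{aligned} \tag{6}
$$

The measurement consists of the following steps.

1. Append a label register in the state $|+\rangle$ to the unknown state.
2. If $d=1$, let $Y:=\sum_xy_x|x\rangle\langle x|\otimes I$. Use Theorem 1 to encode
$$
O:=\int_{\mathbb R}dt\,s(t)\,e^{2iK't}\,UYU^\dagger\,e^{-2iK't}. \tag{7}
$$
Measure $O$ by phase estimation, and clip the result to $[-1,1]$.
3. If $d>1$, apply $U^\dagger$, measure the label register, and output $y_{\hat x}$ for the outcome $\hat x$.

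Appendix B shows that (7) is exactly Personick's observable for the flagged ensemble, and that Step 3 is its pretty good measurement. The factor of two for the pretty good measurement is known [19, 20], and we include the short argument. The new content of Theorem 2 is the efficient implementation.

## V. Estimation of Hamiltonian parameters from finitely many copies

### A. Attaining the minimax risk

**Theorem 3.** *Assume standard access to the family (1). Let $N\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a quantum algorithm of cost*

$$
(JBN/\varepsilon)^{O(J)}\operatorname{poly}(n,\ln\delta^{-1})
$$

*that, with probability at least $1-\delta$, outputs:*

1. *a randomized circuit acting on $N$ copies whose worst-case mean-square error for $\theta_1$ is at most $(1+\varepsilon)\mathcal R_N$;*
2. *a number $\hat{\mathcal R}$ with $|\hat{\mathcal R}-\mathcal R_N|\le\varepsilon\mathcal R_N$;*
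3. *a randomized circuit acting on $N$ copies whose worst-case value of $\mathbb E_\theta\|\hat\theta-\theta\|_2^2$ is at most $(2+\varepsilon)\mathcal R_N^{\rm tot}$.*

*The output circuits obey the same cost bound and do not call the sampler.*

The state $\rho(\theta)^{\otimes N}$ is itself thermal, so Theorem 2 applies on a grid of parameter values. The required free energies follow from thermodynamic integration. We then update the prior by multiplicative weights [21], moving weight toward parameter values at which the current measurement performs poorly. A uniformly random choice among the resulting Bayes measurements is nearly minimax. See Appendix C.

### B. Dependence on the number of parameters

**Theorem 4.** *For all integers $J\ge1$ and $q\ge4$, there is a collection of families of the form (1), with $n,B\le\operatorname{poly}(J,q)$, that has the following properties.*

1. *Every family in the collection has $\mathcal R_1\le1/10$.*
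2. *Suppose that an algorithm with standard access receives one copy of $\rho(\theta)$ and estimates $\theta_1$ with worst-case mean-square error at most $1/4$, for every family in the collection. Then it makes $\Omega(q^{J/2})$ calls to the encodings and the sampler, even if it knows the function $Z(\theta)$.*

Taking $q=4$ rules out a cost polynomial in $J$. Taking $q\ge\max\{J,4\}$ gives a lower bound $B^{\Omega(J)}$, which matches the form of the upper bound in Theorem 3.

The proof, in Appendix D, builds a Hamiltonian that is affine in $\theta$ and whose thermal state contains essentially only a hash of $\theta$. This hash determines $\theta$ approximately but is hard to invert.

## VI. Recovery maps and the Bures distance

### A. Petz recovery maps of thermal states

The Petz map [22] of a channel $\mathcal N$ and a state $\sigma$ is

$$
\mathcal P(\xi):=\sigma^{1/2}\,\mathcal N^\dagger\big(\tau^{-1/2}\xi\,\tau^{-1/2}\big)\,\sigma^{1/2},\qquad\tau:=\mathcal N(\sigma),
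$$

with inverses taken on the support.

**Theorem 5.** *Let $G$ be a Hamiltonian encoded with normalization $B\ge2$, with thermal state $\sigma=e^{-G}/Z$. Let $\mathcal N$ be given by a Stinespring circuit of size $C$ whose discarded environment has dimension $r$. For $\varepsilon\in(0,1)$, the following can be done at cost $\operatorname{poly}(B,C,r,1/\varepsilon)$, without samples or knowledge of $Z$.*

1. *Encode, with polynomial normalization, a Hamiltonian $\tilde G$ on the output and ancilla qubits such that*
$$
\big\|e^{-\tilde G}-|0\rangle\langle0|\otimes\mathcal N(e^{-G})\big\|_1\le\varepsilon Z .
$$
2. *Implement a channel $\tilde{\mathcal P}$ such that*
$$
\tfrac12\big\|(\mathrm{id}\otimes\tilde{\mathcal P})(\xi)-(\mathrm{id}\otimes\mathcal P)(\xi)\big\|_1\le\varepsilon\sqrt\lambda
$$
*for every bipartite state $\xi$ whose marginal on the output system of $\mathcal N$ is at most $\lambda\tau$.*

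*Proof.* See Appendix E. ∎

### B. Fidelity and the Uhlmann transformation

Write $\sqrt F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$, and let $|\sqrt\rho\rangle:=(\sqrt\rho\otimes I)\sum_i|ii\rangle$ be the canonical purification of $\rho$. By Uhlmann's theorem [23], $\sqrt F(\rho,\sigma)$ is the largest overlap with $|\sqrt\sigma\rangle$ that can be reached from $|\sqrt\rho\rangle$ by acting on the first system.

**Theorem 6.** *Assume standard access to (1), and let $\rho=\rho(\theta)$ and $\sigma=\rho(\theta')$ for given $\theta,\theta'$. For $\varepsilon,\delta\in(0,1)$, the following can be done at cost $\operatorname{poly}(J,B,1/\varepsilon,\ln\delta^{-1})$, with success probability at least $1-\delta$.*

1. *Construct a circuit for a unitary $V$, acting on one ancilla qubit and the first system, such that*
$$
\operatorname{Re}\,\langle0|\langle\sqrt\sigma|\,(V\otimes I)\,|0\rangle|\sqrt\rho\rangle\ge\sqrt F(\rho,\sigma)-\varepsilon .
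$$
2. *Estimate $\sqrt F(\rho,\sigma)$ to additive error $\varepsilon$, without access to purifications.*

The proof applies Theorem 1 twice to obtain $V$. The fidelity is then estimated in the manner of [1], by a Hadamard test with a randomly sampled evolution time. See Appendix F.

**Corollary 7.** *Let $\mathcal N$ be as in Theorem 5. Theorem 3 and part 2 of Theorem 6 hold for the states $\mathcal N(\rho(\theta))$, with the cost multiplied by $\operatorname{poly}(C,r)$. In particular, they hold with polynomial overhead for machines with $O(\log n)$ hidden qubits.*

*Proof.* See Appendix G. ∎

## VII. Conclusion and future directions

For thermal families with a fixed number of parameters and standard access, the minimax mean-square error for one parameter can be approached in polynomial time at every sample size. In the black-box model, the restriction on the number of parameters is necessary. The underlying algorithm computes with Hamiltonians instead of density operators, and it also yields recovery maps and fidelities.

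Several questions remain. We have not optimized the polynomials, and the circuits are not intended for near-term devices. We do not know whether the factor of two for joint estimation can be reduced at polynomial cost. Finally, Theorem 4 uses nonlocal Hamiltonians at low temperature. It leaves open whether near-minimax estimation with many parameters is efficient for local Hamiltonians at constant temperature.

## Appendix A: Proof of Theorem 1

**Dilation.** Let $X:=S_1e^KS_2$, $S:=S_1\oplus S_2^\dagger$, and $\Lambda:=\sigma_x\otimes e^K$. Then

$$
D:=S\Lambda S^\dagger=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad
\ln|D|=\begin{pmatrix}K'&0\\0&U^\dagger K'U\end{pmatrix},\qquad
\operatorname{sgn}D=\begin{pmatrix}0&U\\U^\dagger&0\end{pmatrix}. \tag{A1}
$$

The singular values of $X$ lie in $[\kappa^{-2}e^{-B},e^B]$. Hence $\|\ln|D|\|\le b:=B+2\ln\kappa$.

**Resolvents of $\Lambda$.** Define

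$$
f(z):=\frac1{1+e^{2z}},\qquad g(z):=\frac1{2\cosh z}.
$$

Both functions are analytic and bounded on $|\operatorname{Im}z|\le1$. For real $u$,

$$
Q_u:=(I+ie^{-u}\Lambda)^{-1}=I\otimes f(K-u)-i\sigma_x\otimes g(K-u).
$$

By (B2), $Q_u$ can be encoded with normalization $O(1)$ at cost $\operatorname{poly}(B,\ln\delta^{-1})$. Also $\|Q_u\|\le1$.

**Resolvents of $D$.** Let $\Gamma:=S^{-1}(S^{-1})^\dagger$, so that $I\le\Gamma\le\kappa^2I$. Define

$$
C_u:=I+(\Gamma-I)Q_u=(\Gamma+ie^{-u}\Lambda)\,Q_u .
$$

Every unit vector $v$ satisfies $\operatorname{Re}\langle v|(\Gamma+ie^{-u}\Lambda)|v\rangle\ge1$. It follows that $\|(\Gamma+ie^{-u}\Lambda)^{-1}\|\le1$. Consequently,

$$
C_u^{-1}=(I+ie^{-u}\Lambda)(\Gamma+ie^{-u}\Lambda)^{-1}=I-(\Gamma-I)(\Gamma+ie^{-u}\Lambda)^{-1}
$$

has norm at most $\kappa^2$, whatever the values of $u$ and $K$.

Since $I+ie^{-u}D=S(\Gamma+ie^{-u}\Lambda)S^\dagger$, we obtain

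$$
P_u:=(I+ie^{-u}D)^{-1}=(S^{-1})^\dagger\,Q_u\,C_u^{-1}\,S^{-1}. \tag{A2}
$$

By (B1) and (B3), we can encode $S^{-1}$, $\Gamma$, $C_u$, $C_u^{-1}$, and $P_u$, in that order. The last has normalization $O(\kappa^4)$, and the total cost is $\operatorname{poly}(B,\kappa,\ln\delta^{-1})$.

**Integration over scales.** On an eigenvector of $D$ with eigenvalue $\pm e^z$, the operator $\frac12I-P_u$ acts as the scalar

$$
\tfrac12\tanh(z-u)\pm i\,g(z-u). \tag{A3}
$$

For $|z|\le b\le u_0$, we have

$$
\int_{-u_0}^{u_0}\tfrac12\tanh(z-u)\,du=\tfrac12\ln\frac{\cosh(u_0+z)}{\cosh(u_0-z)},
$$

which differs from $z$ by at most $e^{-2(u_0-b)}$. Furthermore, $\int_{\mathbb R}g=\pi/2$ and $0\le g(t)\le e^{-|t|}$. Therefore

$$
\left\|\int_{-u_0}^{u_0}\big(\tfrac12I-P_u\big)\,du-\Big(\ln|D|+\frac{i\pi}2\operatorname{sgn}D\Big)\right\|\le3e^{-(u_0-b)} . \tag{A4}
$$

Choose $u_0=b+O(\ln\delta^{-1})$. As a function of $u$, (A3) is analytic and bounded on the unit strip, uniformly in $z$. It is thus within $\delta/u_0$ of a polynomial of degree $O(u_0\ln(u_0/\delta))$ on $[-u_0,u_0]$.

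Gauss–Legendre quadrature with that many nodes integrates the polynomial exactly, and its weights are positive with sum $2u_0$. It therefore evaluates the integral in (A4) with operator-norm error $O(\delta)$.

By (B1), the quadrature sum can be encoded with normalization $O(u_0\kappa^4)$. Its Hermitian and anti-Hermitian parts give $\ln|D|$ and $\operatorname{sgn}D$. We extract $K'$ and $U$ from the blocks in (A1) and reduce their normalizations by (B4). ∎

## Appendix B: Proof of Theorem 2

**Cost.** The partition functions of any two of the $H_x$ differ by a factor of at most $e^{2B}$, so $|\ell_x-\ell_1|\le2B+2\eta$. Hence $K$ in (6) has normalization $O(B+\ln(m/\eta))$. Also $\|S^{-1}\|\le\sqrt m/\eta$. Theorem 1 therefore provides $U$ and $K'$ at polynomial cost.

The integrand in (7) has exponentially decaying norm and a polynomially bounded derivative. A Riemann sum with polynomially many terms thus encodes $O$ to any inverse-polynomial accuracy. By (B5), we can measure $O$ with accuracy $\eta$ and failure probability $\eta$. Since $\|O\|\le\|Y\|\le1$, this changes the risk by $O(\eta)$ relative to an exact measurement.

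**The flagged ensemble.** By the assumption on the $\ell_x$,

$$
e^{2K}\propto\sum_x\tilde\pi_x|x\rangle\langle x|\otimes\rho_x ,
$$

where $\tilde\pi$ is a probability distribution with $e^{-2\eta}\le\tilde\pi_x/\pi_x\le e^{2\eta}$.

The squared norm $\|S|x\rangle\|^2=(1+\varphi^2(m-1))/m$ does not depend on $x$. The unit vectors $|v_x\rangle\propto S|x\rangle$ satisfy

$$
|\langle+|v_x\rangle|^2=\frac1{1+\varphi^2(m-1)}\ge1-\eta^2 .
$$

Rescale $X$ so that $\|X\|_2=1$, which changes neither $U$ nor $O$. With $\Pi_x:=|x\rangle\langle x|\otimes I$, we then have

$$
X\Pi_xX^\dagger=\tilde\pi_x\omega_x,\qquad\omega_x:=|v_x\rangle\langle v_x|\otimes\rho_x . \tag{B.1}
$$

The classical–quantum states of the ensembles $\{\tilde\pi_x,\omega_x\}$ and $\{\pi_x,|+\rangle\langle+|\otimes\rho_x\}$ are within trace distance $O(\eta)$. This remains true for the original prior, before mixing with the uniform one.

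Clipping estimates to $[-1,1]^d$ never increases the loss, and after clipping the loss is at most $4d$. Thus the risks of any clipped estimator on the two ensembles differ by $O(d\eta)$, and so do the optimal risks. Appending $|+\rangle$ does not change the optimal risk. It therefore suffices to analyze the measurements on the flagged ensemble.

**One parameter.** By (B.1),

$$
\bar\omega=XX^\dagger=e^{2K'},\qquad\omega'=XYX^\dagger=\bar\omega^{1/2}\,UYU^\dagger\,\bar\omega^{1/2}.
$$

In an eigenbasis of $\bar\omega$, we thus have $(UYU^\dagger)_{ab}=\omega'_{ab}/\sqrt{\lambda_a\lambda_b}$. Equations (5) and (7) give $O_{ab}=2\omega'_{ab}/(\lambda_a+\lambda_b)$. This is (3), so measuring $O$ is optimal.

**Several parameters.** Step 3 has measurement operators $U\Pi_{\hat x}U^\dagger$. The outcome $\hat x$ has probability

$$
\operatorname{Tr}[U^\dagger XX^\dagger U\,\Pi_{\hat x}]=\operatorname{Tr}[X^\dagger X\,\Pi_{\hat x}]=\tilde\pi_{\hat x},
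$$

so $x$ and $\hat x$ have the same distribution. Fix one coordinate of $y$, and define $Y$, $\omega'$, and $O$ for that coordinate. Then

$$
\mathbb E[y_xy_{\hat x}]=\operatorname{Tr}[\omega'\,UYU^\dagger]=\sum_{a,b}\frac{|\omega'_{ab}|^2}{\sqrt{\lambda_a\lambda_b}}\ge\sum_{a,b}\frac{2|\omega'_{ab}|^2}{\lambda_a+\lambda_b}=\operatorname{Tr}[\bar\omega O^2].
$$

Hence $\mathbb E(y_x-y_{\hat x})^2=2\mathbb E[y_x^2]-2\mathbb E[y_xy_{\hat x}]$ is at most twice the minimum (4). The sum of these minima over all coordinates is at most the joint optimum, which completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Continuity.** The quantum belief propagation identity [1, 24] states that

$$
\partial_j\rho(\theta)=-\tfrac12\{\Phi_\theta(G_j),\rho(\theta)\}+\rho(\theta)\operatorname{Tr}[G_j\rho(\theta)],
$$

where $\Phi_\theta$ is a mixture of unitary conjugations. Thus $\|\partial_j\rho(\theta)\|_1\le2B$, and

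$$
\tfrac12\big\|\rho(\theta)^{\otimes N}-\rho(\theta')^{\otimes N}\big\|_1\le NB\,\|\theta-\theta'\|_1 . \tag{C1}
$$

Consider the two points $(\pm a,0,\dots,0)$ with $a=1/(4NB)$. By (C1), the two output distributions of any measurement share probability mass at least $1/2$. For every estimate $t$, we have $\frac12[(t-a)^2+(t+a)^2]\ge a^2$. It follows that

$$
\mathcal R_N^{\rm tot}\ge\mathcal R_N\ge\frac1{32N^2B^2}. \tag{C2}
$$

Set $\eta:=c\,\varepsilon/(JNB)^2$ for a sufficiently small absolute constant $c$. By (C2), it suffices to prove all three claims with additive error $O(J^2\eta)$.

**Grid.** Choose a grid $\{\theta^x\}_{x=1}^m$ such that every $\theta$ is within $\ell_1$-distance $\eta/(NB)$ of a grid point. This requires $m=O(JNB/\eta)^J$ points. By (C1), the risk of any clipped estimator at $\theta$ differs by $O(J\eta)$ from its risk at that grid point.

Let $H_x$ be the sum of $G(\theta^x)$ over the $N$ copies. It has normalization $N(J+1)B$ and thermal state $\rho(\theta^x)^{\otimes N}$.

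**Free energies.** We have

$$
\ln Z(\theta)-\ln Z(0)=-\int_0^1du\,\operatorname{Tr}\Big[\rho(u\theta)\sum_{j=1}^J\theta_jG_j\Big]. \tag{C3}
$$

Sampling $u$ uniformly and applying a Hadamard test to a copy of $\rho(u\theta)$ gives an unbiased estimate of (C3) bounded by $JB$. By Hoeffding's inequality, polynomially many samples per grid point give accuracy $\eta/N$ at all grid points, except with probability $\delta/2$. Multiplying the estimates by $N$ gives the numbers $\ell_x$ required in Theorem 2.

**Multiplicative weights.** For the scalar problem, let $y_x=\theta_1^x$, $d=1$, and $\mathcal B=\mathcal R_N$. For the joint problem, let $y_x=\theta^x$, $d=J$, and $\mathcal B=2\mathcal R_N^{\rm tot}$.

Start from the uniform prior $\pi^1$. For $t=1,\dots,T$, where $T:=\lceil\eta^{-2}\ln m\rceil$, do the following.

1. Construct the measurement $\mathcal M_t$ of Theorem 2 for the prior $\pi^t$. Let $r_t(x)\in[0,4d]$ be its risk at $\theta^x$.
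2. Run $\mathcal M_t$ on sampled copies to obtain empirical risks $\hat r_t(x)$ within $\eta$ of $r_t(x)$, for every $x$.
3. Set $\pi_x^{t+1}\propto\pi_x^t\,e^{\eta\hat r_t(x)}$.

With polynomially many repetitions, all estimates in Step 2, for both problems, are accurate except with probability $\delta/2$.

A Bayes risk never exceeds the minimax risk. Theorem 2 therefore gives

$$
\sum_x\pi^t_x\,r_t(x)\le\mathcal B+O(d\eta)\qquad\text{for every }t .
$$

For payoffs in $[0,4d]$, the exponential-weights bound [21] states that

$$
\max_x\frac1T\sum_t\hat r_t(x)\le\frac1T\sum_t\sum_x\pi_x^t\,\hat r_t(x)+\frac{\ln m}{\eta T}+2d^2\eta .
$$

Thus, running $\mathcal M_t$ for a uniformly random $t$ has risk at most $\mathcal B+O(d^2\eta)$ at every grid point. Its risk is then at most $\mathcal B+O(J^2\eta)$ at every $\theta$. This proves parts 1 and 3.

For part 2, output $\hat{\mathcal R}:=\max_xT^{-1}\sum_t\hat r_t(x)$ from the scalar problem. This is within $O(J\eta)$ of the worst-case risk of the final estimator, which lies between $\mathcal R_N$ and $\mathcal R_N+O(J^2\eta)$.

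The total cost is polynomial in $m$, $n$, $N$, $J$, $B$, $1/\eta$, and $\ln\delta^{-1}$, as claimed. ∎

## Appendix D: Proof of Theorem 4

Let $\eta>0$ be a sufficiently small absolute constant. We use the clock construction of [25]. We arrange that every hopping term is affine in $\theta$ and equals the same scalar times a unitary.

**A unitary that carries the parameters.** Let $\gamma_0,\dots,\gamma_J$ be pairwise anticommuting, independent Pauli strings on $J+1$ qubits. Set $\mu:=\eta/\sqrt J$ and

$$
R:=\frac1\nu\Big(I+i\mu\sum_{j=1}^J\theta_j\gamma_j\Big),\qquad\nu:=\sqrt{1+\mu^2\|\theta\|_2^2}.
$$

Then $R$ is unitary, $\|R-I\|\le\eta$, and both $\nu R$ and $\nu R^\dagger$ are affine in $\theta$.

We have $R\gamma_0R^\dagger=R^2\gamma_0$. Applying $R$ to the state proportional to $I+\gamma_0$ therefore gives

$$
1+\langle\gamma_0\rangle=\frac2{\nu^2},\qquad\langle i\gamma_j\gamma_0\rangle=\frac{2\mu\theta_j}{\nu^2}.
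$$

Hence polynomially many uses of $R$ determine $\theta$ to any inverse-polynomial accuracy.

**A circuit that hashes the parameters.** Let $P$ be the least power of two with $P\ge J/\eta^2$. For $p\in\{0,\dots,P-1\}$, define $x_p(\theta)\in\{0,\dots,q\}^J$ by

$$
x_p(\theta)_j:=\Big\lfloor\frac{q(\theta_j+1)}2+\frac pP\Big\rfloor .
$$

Call $p$ *good* if the argument of every floor is at distance at least $1/(2P)$ from the integers. Each coordinate excludes at most one value of $p$, so at most $J$ values are not good.

Let $h$ map pairs $(p,x)$ to bit strings. Choose the output length, polynomial in $J$ and $q$, so that a uniformly random $h$ is injective with probability at least $1-\eta$. Consider the following circuit.

1. Prepare a uniform superposition over $p$.
2. Coherently estimate $\theta$ within $[-1,1]^J$, with error less than $1/(qP)$ in each coordinate and total failure probability at most $\eta^2$.
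3. Compute $x_p$ from the estimate, and query $h(p,x_p)$ into an output register.
4. Undo the computation of $x_p$ and the estimation.

For each good $p$, the resulting vector is within $2\eta$ of the ideal one. The remaining values of $p$ have total amplitude at most $\sqrt{J/P}\le\eta$. The output is therefore within $4\eta$ of $|0\rangle|\psi_\theta\rangle$, where

$$
|\psi_\theta\rangle:=P^{-1/2}\sum_p|p\rangle\,|h(p,x_p(\theta))\rangle .
$$

After prepending a canceling pair $R,R^\dagger$, we can write the circuit as $T_0=\operatorname{poly}(J,q)$ steps $U_t=W_tR^{\pm1}$. Here the $W_t$ do not depend on $\theta$, and exactly one of them queries $h$. Append alternating steps $R,R^\dagger,R,\dots$ until the length is $T:=\lceil T_0/\eta^2\rceil$.

**The Hamiltonian.** Let $\Pi$ project onto the all-zero input of the circuit. Define

$$
G(\theta):=\beta\Big[-\sum_{t=1}^T\big(|t\rangle\langle t-1|\otimes\nu U_t+\mathrm{h.c.}\big)+|0\rangle\langle0|\otimes(I-\Pi)\Big].
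$$

This is affine in $\theta$. Each of its coefficients $G_j$ has an encoding with normalization $O(\beta)$ that makes $O(1)$ queries to $h$.

Let $\mathcal V:=\sum_t|t\rangle\langle t|\otimes U_t\cdots U_1$, and let $A$ be the adjacency matrix of the path on $\{0,\dots,T\}$. Then

$$
\mathcal V^\dagger G(\theta)\mathcal V=\beta\big[-\nu A\otimes I+|0\rangle\langle0|\otimes(I-\Pi)\big]. \tag{D1}
$$

The right-hand side does not depend on $h$. Hence $Z(\theta)$ does not depend on $h$, and each call to the sampler can be simulated with one controlled query to $h$.

The ground state of $-\nu A$ is $|\chi\rangle$, with

$$
\chi_t=\sqrt{\frac2{T+2}}\,\sin\frac{\pi(t+1)}{T+2},
$$

and the spectral gap is $\Omega(T^{-2})$.

Kitaev's geometric lemma [25] concerns two positive semidefinite operators with nonzero eigenvalues at least $v$ and kernels at angle $\vartheta$. It states that their sum is at least $2v\sin^2(\vartheta/2)$. On the range of $I-\Pi$, apply it to $|0\rangle\langle0|$ and to $-\nu A$ shifted to have ground energy zero. Here $\sin^2\vartheta=\chi_0^2=\Omega(T^{-3})$.

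It follows that (D1) has the unique ground state $|\chi\rangle|0\cdots0\rangle$ and gap $\Omega(\beta T^{-5})$. For a suitable $\beta=\operatorname{poly}(J,q)$, the state $\rho(\theta)$ is therefore within trace distance $\eta$ of $\mathcal V|\chi\rangle|0\cdots0\rangle$.

The clock values $t<T_0$ have total probability at most $2\eta^2$. For $t\ge T_0$, the vector $U_t\cdots U_1|0\cdots0\rangle$ is within $5\eta$ of $|0\rangle|\psi_\theta\rangle$. We conclude that, for every $h$ and $\theta$,

$$
\rho(\theta)\ \text{is within trace distance }O(\eta)\text{ of }\ |\chi\rangle|0\rangle|\psi_\theta\rangle . \tag{D2}
$$

The collection in the theorem consists of the families with injective $h$.

**Proof of part 1.** Measuring $|\psi_\theta\rangle$ and inverting $h$ locates $\theta_1$ in an interval of length $2/q$. Output its midpoint, clipped to $[-1,1]$. By (D2), $\mathcal R_1\le q^{-2}+O(\eta)\le1/10$.

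**Proof of part 2.** We use the hybrid argument of [26]. Clip the algorithm's output to $[-1,1]$, so that its loss is at most $4$. Let $Q$ be the number of queries to $h$ needed to simulate its calls.

Draw $h$ and $\theta$ independently and uniformly, and replace the input by the pure state in (D2). The average loss is then at most $1/4+O(\eta)$. This input depends only on the values $y_p:=h(p,x_p(\theta))$.

The same experiment can be generated as follows. Draw $\theta$, the strings $y_p$, and a function $h_0$ independently and uniformly. Obtain $h$ from $h_0$ by resetting its value at each point $(p,x_p(\theta))$ to $y_p$.

Now run the purified algorithm with the same input but with the oracle $h_0$. Its state $|\Psi_k\rangle$ before the $k$th query is independent of $\theta$. Its output is also independent of $\theta$, so its average loss is at least $\operatorname{Var}(\theta_1)=1/3$.

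Let $\Pi_\theta$ project the query register onto the reset points. Any fixed point $(p,x)$ is reset with probability at most $q^{-J}$. Hence $\mathbb E_\theta\|\Pi_\theta|\Psi_k\rangle\|^2\le q^{-J}$.

Replacing the oracle one query at a time shows that the final states of the two runs differ in norm by at most $2\sum_k\|\Pi_\theta|\Psi_k\rangle\|$. The expectation of this bound is at most $2Qq^{-J/2}$. Therefore

$$
\tfrac13\le\tfrac14+O(\eta)+8Qq^{-J/2},
$$

which gives $Q=\Omega(q^{J/2})$. Each call uses $O(1)$ queries, and the claim follows. ∎

## Appendix E: Proof of Theorem 5

Let $V_1,\dots,V_r$ be the Kraus operators of the given dilation, and let $a$ be its number of input ancilla qubits. Introduce a copy $E'$ of the environment $E$, and define

$$
X_0:=\sum_k\langle k|_{E'}\otimes V_ke^{-G/2}.
$$

Then $X_0X_0^\dagger=Z\tau$, and

$$
X_0^\dagger=W\sqrt{Z\tau},\qquad W:=\sum_k|k\rangle_{E'}\otimes\sigma^{1/2}V_k^\dagger\tau^{-1/2}.
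$$

On the support of $\tau$, the operator $W$ is a Stinespring isometry of the Petz map.

Let $\Omega$ be the unitary that applies the dilation circuit and then undoes the preparation of a maximally entangled state on $E'E$. Let $\Pi_{\rm in}$ project the $a$ input ancillas onto $|0\rangle$, and let $\Pi_{\rm out}$ project $E'E$ onto $|0\rangle$. Identify the domain and codomain of $X_0$ with the ranges of these projectors, and extend $X_0$, $W$, and $\tau$ by zero. Then

$$
X_0=\sqrt r\;\Pi_{\rm out}\,\Omega\,\Pi_{\rm in}\,(I\otimes e^{-G/2}).
$$

Set $\varphi:=\varepsilon/(6r)$ and define

$$
X:=\sqrt r\,\big(\Pi_{\rm out}+\varphi\Pi_{\rm out}^\perp\big)\,\Omega\,\big(\Pi_{\rm in}+\varphi2^{-a/2}\Pi_{\rm in}^\perp\big)\,(I\otimes e^{-G/2}).
$$

The last two factors commute. Their product is $e^K$, where $K=-G/2+\ln(\varphi2^{-a/2})\,\Pi_{\rm in}^\perp$. Theorem 1, with $\kappa=1/\varphi$, therefore gives $X=e^{K'}U$ at the claimed cost.

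Since $\|\Pi_{\rm in}(I\otimes e^{-G/2})\|_2=\sqrt{rZ}$ and $\|I\otimes e^{-G/2}\|_2=\sqrt{2^arZ}$, we have

$$
\|X-X_0\|_2\le2\varphi r\sqrt Z=\tfrac\varepsilon3\sqrt Z,\qquad\|X_0\|_2=\sqrt Z .
$$

For part 1, set $\tilde G:=-2K'$. Then

$$
\|e^{-\tilde G}-Z\tau\|_1=\|XX^\dagger-X_0X_0^\dagger\|_1\le\|X-X_0\|_2\,(\|X\|_2+\|X_0\|_2)\le\varepsilon Z .
$$

For part 2, let $\tilde{\mathcal P}$ append $|0\rangle_{E'E}$, apply $U^\dagger$, and discard $E'$ and the input ancillas. The Araki–Yamagami inequality [27] states that $\big\||A|-|A'|\big\|_2\le\sqrt2\,\|A-A'\|_2$. Apply it to $X^\dagger$ and $X_0^\dagger$, whose absolute values are $e^{K'}$ and $\sqrt{Z\tau}$. The identity

$$
(U^\dagger-W)\sqrt{Z\tau}=U^\dagger\big(\sqrt{Z\tau}-e^{K'}\big)+\big(X^\dagger-X_0^\dagger\big)
$$

then gives

$$
\|(U^\dagger-W)\sqrt\tau\|_2\le(1+\sqrt2)\,\varepsilon/3\le\varepsilon .
$$

Let $|\xi\rangle$ purify a state whose marginal $\xi_{\rm out}$ satisfies $\xi_{\rm out}\le\lambda\tau$. Then

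$$
\|(U^\dagger-W)|\xi\rangle\|^2=\operatorname{Tr}\big[(U^\dagger-W)\,\xi_{\rm out}\,(U^\dagger-W)^\dagger\big]\le\lambda\varepsilon^2 .
$$

Both $U^\dagger|\xi\rangle$ and $W|\xi\rangle$ are unit vectors. Their trace distance is at most their Euclidean distance, and it does not increase under partial trace. ∎

## Appendix F: Proof of Theorem 6

Using (C3), estimate $\Delta:=\ln Z(\theta')-\ln Z(\theta)$ by a number $\hat\Delta$ with error at most $\varepsilon/4$. Define

$$
A:=e^{-G(\theta)}\oplus e^{-G(\theta')-\hat\Delta}=w_0\rho\oplus w_1\sigma .
$$

Then $|\ln(w_0/w_1)|\le1$, and $\ln A$ is encoded with normalization $O(JB)$.

**The Uhlmann transformation.** Apply Theorem 1 to $A^{1/2}(2I+\sigma_x)^{1/2}$, where $\sigma_x$ acts on the qubit labeling the two summands. This gives an encoding of a Hermitian operator $K$ with

$$
e^{2K}=A^{1/2}(2I+\sigma_x)A^{1/2}.
$$

In particular,

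$$
\langle0|e^{2K}|1\rangle=\sqrt{w_0w_1}\,\sqrt\rho\sqrt\sigma,\qquad\operatorname{Tr}[e^{2K}]=2(w_0+w_1).
$$

Let $S:=|0\rangle\langle0|+\varphi|1\rangle\langle1|$, and apply Theorem 1 again to

$$
X:=S\,e^{2K}\sigma_x\,S=e^{K'}U .
$$

Define $X_0:=|0\rangle\langle0|\otimes\sqrt{w_0w_1}\sqrt\rho\sqrt\sigma$. Replacing the two factors of $S$ by $|0\rangle\langle0|$, one at a time, gives

$$
\|X-X_0\|_1\le2\varphi\operatorname{Tr}[e^{2K}]=4\varphi(w_0+w_1).
$$

Since $\operatorname{Tr}[U^\dagger X]=\|X\|_1$, it follows that

$$
\operatorname{Re}\operatorname{Tr}[U^\dagger X_0]\ge\|X_0\|_1-8\varphi(w_0+w_1).
$$

Set $V:=U^\dagger$, $V_0:=\langle0|V|0\rangle$, and $\varphi:=\varepsilon/80$. Divide by $\sqrt{w_0w_1}$ and use $(w_0+w_1)/\sqrt{w_0w_1}\le2\cosh\frac12<\frac52$. Together with $\|V_0\|\le1$, this gives

$$
\sqrt F(\rho,\sigma)-\tfrac\varepsilon4\le\operatorname{Re}\operatorname{Tr}[V_0\sqrt\rho\sqrt\sigma]\le\sqrt F(\rho,\sigma). \tag{F1}
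$$

The middle expression is the overlap in part 1, which is thus proved.

**Estimating the fidelity.** Let

$$
u_t:=\rho^{it}\sigma^{-it}=e^{it\Delta}\,e^{-itG(\theta)}e^{itG(\theta')}.
$$

Expanding in the spectral projectors of $\rho$ and $\sigma$ and using (5) gives

$$
\sqrt\rho\sqrt\sigma=\tfrac12\int dt\,s(t)\,(\rho\,u_t+u_t\,\sigma).
$$

Therefore

$$
\operatorname{Tr}[V_0\sqrt\rho\sqrt\sigma]=\tfrac12\int dt\,s(t)\,\big(\operatorname{Tr}[u_tV_0\,\rho]+\operatorname{Tr}[V_0u_t\,\sigma]\big). \tag{F2}
$$

Sample $t$ from $s$ and toss a fair coin. Depending on the coin, run the Hadamard test for $u_tV$ on $|0\rangle\langle0|\otimes\rho$, or for $Vu_t$ on $|0\rangle\langle0|\otimes\sigma$. The outcome is a random sign whose mean is the real part of (F2).

Using $\hat\Delta$ in place of $\Delta$ introduces a bias of at most $\frac\varepsilon4\int dt\,s(t)|t|\le\varepsilon/4$. Truncating to $|t|\le O(\ln(2/\varepsilon))$ introduces a further bias of at most $\varepsilon/4$. Averaging $O(\varepsilon^{-2}\ln(2/\delta))$ outcomes gives statistical error at most $\varepsilon/4$ with the required probability. Together with (F1), this proves part 2. ∎

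## Appendix G: Proof of Corollary 7

For the estimation problem, apply part 1 of Theorem 5 at each grid point of Appendix C, with error $\eta/N$. Let $\tilde G_x$ be the resulting Hamiltonian.

Its log-partition function is within $O(\eta/N)$ of $\ln Z(\theta^x)$. The sum of $\tilde G_x$ over $N$ copies has a thermal state within trace distance $O(\eta)$ of

$$
\big(|0\rangle\langle0|\otimes\mathcal N(\rho(\theta^x))\big)^{\otimes N}.
$$

Apply Theorem 2 to these Hamiltonians, and run the resulting measurement on the actual input with the ancillas appended. This adds $O(d\eta)$ to its risk guarantee.

Equation (C1) holds for $\mathcal N(\rho(\theta))$ by data processing, and (C2) follows from it as before. The risks are estimated by applying $\mathcal N$ to the sampler's outputs. The rest of Appendix C is unchanged.

For the fidelity, apply part 1 of Theorem 5 at $\theta$ and $\theta'$ with error $\eta=c\,\varepsilon^2$, for a small constant $c$. Run the algorithm of Appendix F, with accuracy $\varepsilon/2$, on the two resulting Hamiltonians. Use the original free energies and the samples $|0\rangle\langle0|\otimes\mathcal N(\rho)$ and $|0\rangle\langle0|\otimes\mathcal N(\sigma)$. These substitutions add a bias of $O(\eta)$.

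Finally, Hölder's inequality and the Powers–Størmer inequality [28] give, for any states $\xi,\xi',\zeta$,

$$
\big|\sqrt F(\xi,\zeta)-\sqrt F(\xi',\zeta)\big|\le\big\|\sqrt\xi-\sqrt{\xi'}\big\|_2\le\|\xi-\xi'\|_1^{1/2}.
$$

The root fidelity of the two approximating thermal states is thus within $O(\sqrt\eta)$ of $\sqrt F(\mathcal N(\rho),\mathcal N(\sigma))$. For sufficiently small $c$, the total error is at most $\varepsilon$. ∎
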